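# How Straight Can the Inverse Regression Curve Be? Lower Bounds for Nonsmooth Links Under Almost All Normal Designs

Claude

*Autonomous unpublished manuscript*

Sliced inverse regression (SIR) rests on a theorem of Li (1991) that confines the standardized inverse regression curve to the effective dimension reduction (e.d.r.) space. The curve need not span that space, and later theory usually assumes that it does. We bound its dimension from below when the regressors are normal. For any measurable link with $K$ indices, the dimension has one value $r$ at almost all means and covariances. We show that $r<K$ forces a linear dependence among the conditional laws of $y$ along a fixed direction. Hence, for a continuous surface with additive error and no redundant direction, the curve spans the e.d.r. space at almost every normal design. With normal errors, any $2^K$ prescribed slices suffice, and one random weighting of the data makes SIR exhaustive at any given normal design. If the mean is fixed, then for almost every covariance at most $s$ directions are lost, where $s$ is the largest dimension of a subspace through the mean on which the surface is even. This bound is attained. Further examples show that the $K$th eigenvalue can be $O(\delta^{2K})$ within distance $\delta$ of the standard design, and that a nonadditive model can have a planar curve at every normal design.

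KEY WORDS: Coverage condition; Heat equation; Sliced inverse regression; Symmetric dependence.

## 1. INTRODUCTION

A reduction of the regressors can go wrong in two ways. It may keep directions that are irrelevant, or it may discard directions that matter. Consider the model

$$y=f(\beta_1\mathbf x,\ldots,\beta_K\mathbf x,\epsilon), \tag{1.1}$$

with $\mathbf x$ in $\mathbf R^p$, linearly independent row vectors $\beta_k$, and an error $\epsilon$ independent of $\mathbf x$. Theorem 3.1 of Li (1991) protects SIR against the first mistake. Under a linearity condition, which every normal design satisfies, all directions obtained from the curve $E(\mathbf x\mid y)$ belong to the e.d.r. space spanned by the $\beta_k$.

That theorem gives no protection against the second mistake. Li's Remark 4.5 notes that a symmetric surface can shrink the curve to a point, and his Remark 5.2 warns that a curve that is too straight loses components. The requirement that nothing be lost is now called the coverage condition, and a method that loses nothing is called exhaustive. Coverage enters the theory of SIR as an assumption (e.g., Lin, Zhao, and Liu 2018; Huang, Tian, and Lin 2023).

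In this article we ask how far Li's inclusion can be improved toward an equality. We fix the link and let the normal design vary. Apart from redundant directions, no fixed direction can be missed by every design. The difficulty is that each design might miss a different direction. This does happen in some models of the form (1.1). We show that it cannot happen for a continuous surface with additive error, however rough or symmetric the surface is.

Section 2 sets up the problem and discusses earlier work. Section 3 gives the lower bounds. Section 4 treats slicing and weighting, and Section 5 bounds the smallest eigenvalue and the sampling error. Section 6 shows by example where the improvement stops. The longer proofs are in the Appendix.

*Remark 1.1.* "Almost every" refers to Lebesgue measure. The exceptional designs depend on the link, and the standard normal design may be one of them.

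## 2. A MODEL WITH A VARYING DESIGN

Let $\mathbf x\sim N(\mathbf m,\Sigma_{xx})$ with $\Sigma_{xx}$ nonsingular, and let $B$ be the matrix with rows $\beta_k$. The index vector $u=B\mathbf x$ has mean $\mu=B\mathbf m$ and covariance $\Sigma=B\Sigma_{xx}B'$. Write $\theta=(\mu,\Sigma)$, and let $\Theta$ be the set of all such pairs with $\Sigma$ positive definite. Normality gives

$$E(\mathbf x\mid y)-\mathbf m=\Sigma_{xx}B'\Sigma^{-1}[E(u\mid y)-\mu].$$

The centered curve therefore spans a space of dimension

$$r(\theta)=\operatorname{rank}\operatorname{cov}[E(u\mid y)].$$

Coverage means $r(\theta)=K$. We call $r=\max_\theta r(\theta)$ the *generic rank*. It is attained outside a closed null subset of $\Theta$ (Section A.1).

Let $P_u$ be the conditional law of $y$ given $u$. Linear independence of laws will mean their independence as signed measures. A vector $\tau\ne0$ is a *redundant direction* if, for every $t$, $P_{u+t\tau}=P_u$ for almost all $u$. Such a direction allows (1.1) to be written with fewer indices.

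Our main special case is

$$P_u=Q_{g(u)}, \tag{2.1}$$

where $g$ is continuous and possibly vector valued, $a\mapsto Q_a$ is weakly continuous, and the laws $Q_a$ for distinct values of $a$ are linearly independent. The last property is identifiability of finite mixtures (Yakowitz and Spragins 1968). In (2.1), $\tau$ is redundant exactly when $g$ is constant on all lines parallel to $\tau$.

Model (2.1) includes Poisson regression and normal regression with continuous mean and variance functions. It also includes

$$y=g(u)+\epsilon \tag{2.2}$$

with any error law, even $\epsilon=0$. Indeed, a linear relation among translates of that law gives $\sum c_je^{ita_j}=0$ near $t=0$, so every $c_j$ is zero.

We turn to related work. The usual response to a failure of coverage is to change the method. One may use second moments (Cook and Weisberg 1991), contour directions (Li, Zha, and Chiaromonte 2005), Fourier transforms (Zhu and Zeng 2006), or local smoothing (Xia 2007). At the standard normal design no fixed number of inverse moments suffices for all smooth links (Damian, Pillaud-Vivien, Lee, and Bruna 2024). Damian, Lee, and Bruna (2025) recover the space there by a sequential procedure using higher moments.

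The closest result is due to Cornacchia, Mikulincer, and Mossel (2025). For $K=1$ and under regularity conditions, they show that a random shift of the mean produces a first-order signal, with uniform bounds on its size. They observe the same for each fixed direction of a multiple-index model, and they leave recovery in that model open. We owe the viewpoint of a perturbed design to them. For $K\ge2$, a shift of the mean does not ensure coverage (Section 6.2).

## 3. THE DIMENSION OF THE INVERSE REGRESSION CURVE

Our main theorem assumes nothing about the link beyond measurability.

**Theorem 3.1.** Let $r$ be the generic rank of model (1.1). There is a subspace $T\subset\mathbf R^K$ of dimension at least $K-r$ with the following property. For any $\tau_1,\ldots,\tau_M\in T$, where $M=2^{r+1}$, the laws $P_{u+\tau_1},\ldots,P_{u+\tau_M}$ are linearly dependent for almost every $u$.

The subspace $T$ depends neither on the design nor on $u$. To obtain coverage it is therefore enough to examine the link along straight lines.

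**Condition 3.1.** For every $\tau\ne0$ there are numbers $t_1,\ldots,t_{2^K}$ such that the laws $P_{u+t_j\tau}$ are linearly independent for all $u$ in a set of positive measure.

**Corollary 3.1.** Under Condition 3.1, $r(\theta)=K$ for almost every $\theta$. In particular, this holds for every model (2.1) with no redundant direction.

The first statement follows because $r<K$ would give $T\ne\{0\}$ and $2^{r+1}\le2^K$. For the second, fix $\tau$. The continuous function $g$ is nonconstant on some line parallel to $\tau$, so it takes $2^K$ distinct values there. These values remain distinct when the points are translated slightly.

For $K=2$ we can decide the question for all links. Call the response *essentially binary* if some two-dimensional space of signed measures contains $P_u$ for almost every $u$.

**Theorem 3.2.** Suppose that $K\ge2$ and that (1.1) has no redundant direction. Then $r\ge2$ if and only if the response is not essentially binary.

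Next suppose that the mean cannot be moved. For model (2.1), let $s(\mu)$ be the largest dimension of a subspace $T$ such that $g(\mu+\tau)=g(\mu-\tau)$ for all $\tau\in T$. Li's symmetric example is the case $s(\mu)=K$.

**Theorem 3.3.** In model (2.1), for every $\mu$ and almost every $\Sigma$,

$$r(\mu,\Sigma)\ge K-s(\mu).$$

Section 6.1 shows that this bound is attained for every value of $s(\mu)$.

*Remark 3.1.* We may instead fix the design and vary the coefficients. Suppose that $\mathbf m\ne0$ and $p>K$, and choose coordinates with $\Sigma_{xx}=I$ and $\mathbf m=ce_1$. For $B=(b,C)$ we have $\theta=(cb,\ bb'+CC')$. These values cover an open subset of $\Theta$, so the nonzero analytic minor of Section A.1 remains nonzero as a function on the connected set of full-rank matrices $B$. Thus Corollary 3.1 gives coverage for almost every $\beta_1,\ldots,\beta_K$.

*Remark 3.2.* The proofs use the fact that a normal expectation solves the heat equation. One differentiation in $\Sigma$ has the same effect as two in $\mu$. Applying both operations to the equation for a missed direction restricts how that direction can move. The argument is in the spirit of the integrability of characteristics for overdetermined systems (Guillemin, Quillen, and Sternberg 1970), but it needs no result from that theory.

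## 4. SLICING AND WEIGHTING

Fix cutpoints $c_1<\cdots<c_{H-1}$, giving slices $I_1,\ldots,I_H$ with probabilities $p_h$. Let $\mathbf z$ be the standardized $\mathbf x$. SIR estimates

$$V=\sum_hp_h\,E(\mathbf z\mid y\in I_h)\,E(\mathbf z\mid y\in I_h)'.$$

The slice label is itself a response of the form (1.1), so Theorems 3.1 and 3.2 apply to the rank of $V$.

**Theorem 4.1.** Assume (2.2), with $g$ continuous, no redundant direction, and $\epsilon\sim N(0,\sigma^2)$, $\sigma>0$. Then $V$ has rank $K$ for almost every $\theta$ in each of the following cases:

(a) $H\ge2^K$, with arbitrary cutpoints;

(b) $K=2$ and $H=3$, with arbitrary cutpoints;

(c) $H=K+1$, with almost any cutpoints.

Since $\operatorname{rank}V\le H-1$, the number of slices in (b) and (c) cannot be reduced.

An analyst who is handed an exceptional design can leave it by weighting the data:

1. Draw a vector $a\in\mathbf R^p$ and a positive definite $p\times p$ matrix $A$ from any joint distribution with a density, independently of the data.
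2. Give case $i$ the weight $w_i=\exp\{-(\mathbf x_i-a)'A(\mathbf x_i-a)/2\}$.
3. Run SIR, using weighted versions of the sample mean, sample covariance, slice proportions, and slice means.

Cook and Nachtsheim (1994) introduced weighting to secure the linearity condition. Here it secures coverage.

**Corollary 4.1.** In any case of Theorem 4.1, fix any normal design. With probability one over $(a,A)$, the first $K$ weighted SIR directions estimate the whole e.d.r. space at the root $n$ rate.

To see this, note that weighting leaves the law of $y$ given $\mathbf x$ unchanged. It replaces the design by a normal law with

$$\Sigma^*=(\Sigma_{xx}^{-1}+A)^{-1},\qquad \mathbf m^*=\Sigma^*(\Sigma_{xx}^{-1}\mathbf m+Aa).$$

The map $(a,A)\mapsto(\mathbf m^*,\Sigma^*)$ is a diffeomorphism onto an open set. Hence $(B\mathbf m^*,B\Sigma^*B')$ has a density and almost surely avoids the exceptional set. The weights are bounded, so the weighted moments converge at the root $n$ rate. So does the leading eigenspace, because the limiting $V$ has rank exactly $K$.

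## 5. SAMPLING PROPERTIES

Coverage is useful only if the $K$th eigenvalue $\lambda_K$ of $V$ is not too small. Let $\mathcal G_L$ consist of the $L$-Lipschitz functions $g$ such that $|g(0)|\le L$ and

$$\max_{|u|\le L,\ |t|\le L}|g(u+t\tau)-g(u)|\ge1/L\quad\text{for every unit vector }\tau .$$

As in Li (1991), let $R^2$ be the average squared canonical correlation between the estimated and true indices.

**Theorem 5.1.** Assume (2.2) with $N(0,\sigma^2)$ errors. Fix $K$, $L$, $\sigma>0$, cutpoints with $H\ge2^K$, and a compact set $\Theta_0\subset\Theta$. There are constants $C$ and $\nu$, depending only on these, such that for all $g\in\mathcal G_L$ and $t>0$,

$$\operatorname{vol}\{\theta\in\Theta_0:\lambda_K\le t\}\le Ct^{1/\nu}. \tag{5.1}$$

Moreover, for $\theta\in\Theta_0$, ordinary SIR based on $n>p$ independent observations satisfies

$$E(1-R^2)\le \frac{Cp}{n\lambda_K^2}. \tag{5.2}$$

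Suppose that $\theta$ is drawn from a bounded density on $\Theta_0$. For each $g\in\mathcal G_L$, with probability at least $1-\alpha$, the risk is then $O(\alpha^{-2\nu}p/n)$, with a constant free of $g$, $p$, and $n$.

*Remark 5.1.* The bound (5.2) is routine; the content lies in (5.1). Small-ball estimates for analytic functions were used in a similar way for $K=1$ by Cornacchia et al. (2025). Our constants come from compactness and are not explicit.

## 6. EXAMPLES

### 6.1 A Fixed Mean

Let $0\le s<K$, and write $u=(v,w)$ with $v\in\mathbf R^{K-s}$ and $w\in\mathbf R^s$. Choose nonzero smooth functions $\rho$, supported in $(0,1)$, and $\chi_1,\ldots,\chi_{K-s}$, with disjoint compact supports in $(1,\infty)$. In (2.2) take

$$g(u)=\rho(|u|)+g_1(v),\qquad g_1(v)=\sum_k\chi_k(|v|)v_k .$$

A line through the origin with $v\ne0$ carries a nonzero odd part of $g$. On a line through the origin with $v=0$, $g$ is even and nonconstant. Thus no direction is redundant, and $s(0)=s$.

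By considering $|v|\le1$ and $|v|>1$ separately, we find for every bounded $F$ that

$$F(g(u))-F(g(-u))=F(g_1(v))-F(g_1(-v)).$$

At $\mu=0$, only this odd part contributes to the gradient of $EF(g(u))$ in $\mu$. It does not involve $w$, so (A.1) gives $r(0,\Sigma)\le K-s$ for every $\Sigma$.

Theorem 3.3 is therefore sharp; the case $s=K$ is immediate. Taking $s=K-1$ gives an infinitely differentiable surface that is not even, for which SIR finds at most one of the $K$ directions under every centered normal design.

### 6.2 Designs Near the Standard Normal

Take $g(u)=|u|^2$ in (2.2), with any error law. Rotate so that $\Sigma$ is diagonal. For a Borel set $I$, put $F(t)=\Pr(t+\epsilon\in I)$ and

$$\Psi(z)=EF(|u|^2+zW)-EF(|u|^2),$$

where $W\sim\chi^2_2$ is independent of $u$. Then

$$\operatorname{cov}(u,1\{y\in I\})=\Psi(\Sigma)\mu. \tag{6.1}$$

By uniqueness of Fourier transforms, it suffices to check this with $F(t)$ replaced by $e^{i\omega t}$. The $k$th coordinate of either side is then $\mu_k[(1-2i\omega\Sigma_{kk})^{-1}-1]Ee^{i\omega|u|^2}$.

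If $\Sigma$ is a multiple of the identity, (6.1) shows that $r(\mu,\Sigma)\le1$ for every $\mu$. If $\mu=0$, the rank is zero for every $\Sigma$. Thus Corollary 3.1 needs both parameters to vary.

Now let $|\mu|\le\delta$ and $\|\Sigma-I\|\le\delta\le1/4$. Integrating against the density $e^{-w/(2z)}/(2z)$ extends $\Psi$ holomorphically to $\operatorname{Re}z>0$. On $|z-1|\le1/2$ we have $|\Psi|\le1+|z|/\operatorname{Re}z\le3$, so its $j$th Taylor coefficient at 1 is at most $3\cdot2^j$.

Take a unit vector $b$ orthogonal to $\mu,\Sigma\mu,\ldots,\Sigma^{K-2}\mu$. Then

$$|b'\Psi(\Sigma)\mu|\le3\delta\sum_{j\ge K-1}(2\delta)^j\le3(2\delta)^K .$$

Since $b'\Sigma b\ge3/4$, it follows that

$$\lambda_K\le12(2\delta)^{2K}\sum_hp_h^{-1}.$$

For a fixed number of equally likely slices and small $\delta$, the coefficient of $(p-K)/n$ in Li's risk formula (5.1) is therefore at least of order $\delta^{-2K}$ whenever coverage holds.

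### 6.3 A Curve That Is Planar for Every Normal Design

Let $U$ be uniform on $(0,1)$ and $\epsilon$ standard normal, independent of each other and of $u$. For any $K\ge3$, put

$$y=u_1\,1\{U\le e^{-|u|^2/2}\}+\epsilon .$$

The conditional density is positive and analytic, and the laws $P_u$ span an infinite-dimensional space. No direction is redundant, since $E(y\mid u)=u_1e^{-|u|^2/2}$.

For bounded $h$, the function $E[h(y)\mid u]$ is a constant plus $e^{-|u|^2/2}F(u_1)$ for some $F$. Multiplying the $N(\mu,\Sigma)$ density by $e^{-|u|^2/2}$ gives $c(\mu,\Sigma)$ times a normal density with mean $(I+\Sigma)^{-1}\mu$ and covariance free of $\mu$. Hence $Eh(y)$ depends on $\mu$ only through the two quantities

$$c(\mu,\Sigma)\qquad\text{and}\qquad e_1'(I+\Sigma)^{-1}\mu .$$

By (A.1), $r(\theta)\le2$ for **every** $\theta$.

Thus the number 2 in Theorem 3.2 cannot be raised, and Condition 3.1 cannot be replaced by smoothness. The obstruction is the one described by Theorem 3.1: on each hyperplane where $u_1$ is constant, the laws span at most two dimensions.

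## 7. REMAINING QUESTIONS

The number $2^K$ in Condition 3.1 cannot be replaced by $K$, as a model in Theorem 4.1 with only $K$ slices shows. We do not know whether $K+1$ suffices for $K\ge3$. Theorem 3.3 is the best bound in terms of $s(\mu)$, but it need not be an equality for a given surface. Finally, the heat equation is special to the normal law, and we have not treated other elliptically symmetric designs.

## APPENDIX

### A.1 Preliminaries

Let $h_0=1,h_1,h_2,\ldots$ list the functions $\cos ty$ and $\sin ty$ for rational $t$. They determine finite signed measures. Put

$$\gamma_i(u)=\int h_i\,dP_u,\qquad G_i(\mu,\Sigma)=E\gamma_i(u),\qquad G=(G_0,G_1,\ldots).$$

Each $G_i$ is a normal convolution of a bounded function. It is therefore real analytic on the connected set $\Theta$ and entire in $\mu$. Differentiation gives $\nabla_\mu G_i=\Sigma^{-1}\operatorname{cov}(u,h_i(y))$, whence

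$$r(\theta)=\dim\operatorname{span}\{\nabla_\mu G_i(\theta):i\ge0\}. \tag{A.1}$$

Some $r\times r$ minor of these gradients is a nonzero analytic function. Its zero set is closed and null, and $r(\theta)=r$ elsewhere. The same reasoning applies with $\mu$ fixed.

Write $\partial_i=\partial/\partial\mu_i$, and let $D_{ij}$ denote differentiation in $\Sigma$ along $e_ie_j'+e_je_i'$. The heat equation is

$$D_{ij}G=\partial_i\partial_jG .$$

Let $\mathbb F$ be the field of ratios of real analytic functions on $\Theta$. We view $G$ and its derivatives as vectors over $\mathbb F$. If a family of such vectors spans at most $d$ dimensions, all its minors of order $d+1$ vanish. Its values at any point where the denominators are nonzero then span at most $d$ dimensions over $\mathbf R$.

For a polynomial $P=\sum c_\alpha\xi^\alpha$ in $\xi_1,\ldots,\xi_K$ with coefficients in $\mathbb F$, define

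$$\langle P\rangle=\sum c_\alpha\partial^\alpha G .$$

Derivatives of $P$ will always act on its coefficients. The product rule gives

$$\partial_i\langle P\rangle=\langle\xi_iP+\partial_iP\rangle,\qquad D_{ij}\langle P\rangle=\langle\xi_i\xi_jP+D_{ij}P\rangle. \tag{A.2}$$

Let $S_m$ be the space of homogeneous polynomials of degree $m$. We identify a linear form $\ell=\sum\ell_i\xi_i$ with its coefficient vector, and write $\partial_\ell=\sum\ell_i\partial_i$.

### A.2 Proof of Theorem 3.1

Define the $\mathbb F$-spaces

$$W_m=\{\langle P\rangle:\deg P\le m\},$$

$$J_{m+1}=\{P\in S_{m+1}:\langle P\rangle\in W_m\},\qquad N_m=\{\ell\in S_1:\ell S_m\subset J_{m+1}\}.$$

By (A.2), $\partial_iW_m\subset W_{m+1}$ and $\xi_iJ_{m+1}\subset J_{m+2}$. Thus $N_0\subset N_1\subset\cdots$. Also, $\partial_\ell W_m\subset W_m$ for $\ell\in N_m$.

If $\ell\in N_0$, then $\langle\ell\rangle$ is a multiple of $G$. The multiple is zero because $G_0=1$. Hence $\dim N_0=K-r$.

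*Step 1: Differentiating the spaces $N_m$.* Put $L_{ij}=\partial_i\partial_j-D_{ij}$. The leading terms in (A.2) cancel, leaving

$$L_{ij}\langle P\rangle=\langle\xi_i\partial_jP+\xi_j\partial_iP+L_{ij}P\rangle .$$

Therefore $L_{ij}W_m\subset W_{m+1}$. For $P\in J_{m+1}$, both $L_{ij}\langle P\rangle$ and $\langle L_{ij}P\rangle$ lie in $W_{m+1}$. It follows that

$$\xi_i\partial_jP+\xi_j\partial_iP\in J_{m+2}. \tag{A.3}$$

Let $m\ge1$ and $\ell\in N_m$, and let $R$ be a monomial of degree $m-1$. Denote by $c_{ijk}$ the class of $(\partial_i\ell)\xi_j\xi_kR$ modulo $J_{m+2}$. It is symmetric in $j,k$. By (A.3) with $P=\ell\xi_kR$, it is antisymmetric in $i,j$. Hence

$$c_{ijk}=-c_{jik}=-c_{jki}=c_{kji}=c_{kij}=-c_{ikj}=-c_{ijk},$$

and all these classes vanish. We have proved

$$\partial_iN_m\subset N_{m+1}\qquad(m\ge1). \tag{A.4}$$

*Step 2: Counting dimensions.* Let $m\ge1$ be the first index with $N_m=N_{m+1}$. For $1\le j\le m$ we have $\dim N_j\ge K-r+j-1$, so $m\le r+1$.

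The space $W_{j+1}/W_j$ is isomorphic to $S_{j+1}/J_{j+1}$. For $j=0$ its dimension is $r$. For $1\le j<m$ it is spanned by monomials of degree $j+1$ in a basis of a complement of $N_j$. That basis has at most $r-j+1$ elements, so there are at most $\binom{r+1}{j+1}$ such monomials. Consequently,

$$\dim W_m\le1+r+\sum_{i=2}^{r+1}\binom{r+1}{i}=M-1. \tag{A.5}$$

*Step 3: Directions that do not depend on the mean.* Take the reduced row echelon basis $\ell_1,\ldots,\ell_q$ of $N_m$, where $q\ge K-r$. By (A.4), $\partial_i\ell_k\in N_m$. Its pivot coordinates are zero, so $\partial_i\ell_k=0$. Since each $\partial_{\ell_k}$ preserves $W_m$, all repeated derivatives of $G$ along the $\ell_k$ lie in $W_m$.

Let $b$ be a common denominator of the coefficients of the $\ell_k$. The matrices $\Sigma$ for which $b(\cdot,\Sigma)\not\equiv0$ are dense. Fix one, and choose a ball of means on which $b\ne0$. On this ball the $\ell_k$ are constant real vectors. They span a $q$-dimensional space $T_\Sigma$.

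By (A.5), at each $\mu$ in the ball the Taylor coefficients of $G$ along $T_\Sigma$ span fewer than $M$ dimensions. Since $G$ is entire in $\mu$, its values on $\mu+T_\Sigma$ do too. Thus, for any indices $i_1,\ldots,i_M$ and any $\tau_1,\ldots,\tau_M\in T_\Sigma$,

$$\det\big[G_{i_j}(\mu+\tau_k,\Sigma)\big]_{j,k=1}^M=0. \tag{A.6}$$

Analytic continuation extends (A.6) from the ball to every $\mu\in\mathbf R^K$.

*Step 4: Letting the covariance shrink.* Choose such matrices $\Sigma_n\to0$. Along a subsequence, $T_{\Sigma_n}$ converges to a $q$-dimensional space $T$. For $\tau\in T$, let $\tau^{(n)}$ be its projection on $T_{\Sigma_n}$. The uniformly bounded functions $G_i(\cdot+\tau^{(n)},\Sigma_n)$ converge to $\gamma_i(\cdot+\tau)$ locally in $L^1$. Hence (A.6) gives

$$\det[\gamma_{i_j}(u+\tau_k)]=0\quad\text{for almost every }u,$$

whenever $\tau_1,\ldots,\tau_M\in T$.

There are only countably many choices of the indices. Outside one null set, the $M$ sequences $(\gamma_i(u+\tau_k))_{i\ge0}$ are therefore linearly dependent. The $h_i$ determine signed measures, so the laws $P_{u+\tau_k}$ are dependent as well. ∎

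### A.3 Proof of Theorem 3.2

An essentially binary response has $P_u=P^0+a(u)(P^1-P^0)$ almost everywhere, for two laws $P^0,P^1$. All the gradients in (A.1) are then parallel, so $r\le1$.

For the converse we use the fact that normal convolution is injective on bounded functions. If $r=0$, every $\gamma_i$ is constant almost everywhere, and all directions are redundant. Suppose therefore that $r=1$. Then $N_0$ is a hyperplane in $S_1$ and $\dim W_1=2$.

Assume first that $W_2\ne W_1$. For a constant form $a\notin N_0$ we have $S_2=\mathbb Fa^2+N_0S_1$, so $a^2\notin J_2$. For $\ell\in N_0$, (A.3) gives $a\,\partial_a\ell\in J_2$. Writing $\partial_a\ell$ as a multiple of $a$ plus an element of $N_0$, we conclude that $\partial_a\ell\in N_0$.

Such forms $a$ span $\mathbf R^K$, so $N_0$ is closed under every $\partial_i$. As in Step 3, for some $\Sigma$ there is a real vector $\tau\ne0$ with $\partial_\tau G(\cdot,\Sigma)\equiv0$. By injectivity, $\tau$ is redundant, a contradiction.

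Hence $W_2=W_1$, and all derivatives of $G$ in $\mu$ lie in $W_1$. For fixed $\Sigma$, any three of the functions $G_i(\cdot,\Sigma)$ are then linearly dependent. So are any three $\gamma_i$, modulo null functions. Outside one null set the laws $P_u$ thus span at most two dimensions. ∎

### A.4 Proof of Theorem 3.3

Translate so that $\mu=0$, and let $r_0=\max_\Sigma r(0,\Sigma)$. Now take $\mathbb F$ to consist of ratios of analytic functions of $\Sigma$ alone, and evaluate $\langle P\rangle$ at $\mu=0$. Only the second rule in (A.2) remains available. For $a,b\in S_1$ and $D_{ab}=\sum a_ib_jD_{ij}$, it reads

$$D_{ab}\langle P\rangle=\langle abP+D_{ab}P\rangle. \tag{A.7}$$

For odd $m\ge-1$, redefine

$$W_m=\{\langle P\rangle:P\text{ odd},\ \deg P\le m\},\qquad W_{-1}=\{0\},$$

$$J_{m+2}=\{P\in S_{m+2}:\langle P\rangle\in W_m\},\qquad N_m=\{\ell\in S_1:\ell S_{m+1}\subset J_{m+2}\}.$$

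By (A.7), $S_2J_{m+2}\subset J_{m+4}$, so the $N_m$ increase. We have $\dim N_{-1}=K-r_0$. Fix $m\ge1$ with $N_m=N_{m+2}$, and call this space $N$.

For constant forms $a,b,c,d$, put $\Lambda=D_{ab}D_{cd}-D_{ac}D_{bd}$. The terms $abcdP$ cancel, giving

$$\Lambda\langle P\rangle=\big\langle(abD_{cd}+cdD_{ab}-acD_{bd}-bdD_{ac})P+\Lambda P\big\rangle .$$

Thus $\Lambda W_m\subset W_{m+2}$. Take $P=\ell R$, with $\ell\in N$ and $R$ a monomial of degree $m+1$. We obtain

$$R\,(abD_{cd}\ell+cdD_{ab}\ell-acD_{bd}\ell-bdD_{ac}\ell)\in J_{m+4}.$$

This expression is $\mathbb F$-linear in each of $a,b,c,d$, so the statement extends to all forms in $S_1$. Choose $a,b\in N$. The first, third, and fourth terms then lie in $NS_{m+3}\subset J_{m+4}$. Hence the second does too, for all $R,c,d$. It follows that

$$D_{ab}\ell\in N_{m+2}=N\qquad(a,b,\ell\in N). \tag{A.8}$$

For $a,b\in N$, (A.7) also shows that $D_{ab}W_m\subset W_m$.

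We claim that $\langle P\rangle\in W_m$ whenever $P$ is a product of an odd number of elements of $N$. For one factor this holds because $m\ge1$. The induction step is

$$\langle abP\rangle=D_{ab}\langle P\rangle-\langle D_{ab}P\rangle,$$

where, by (A.8), $D_{ab}P$ is a sum of such products with the same number of factors as $P$.

Evaluate an echelon basis of $N$ at a matrix $\Sigma$ where its denominators are nonzero, and let $T_\Sigma$ be its span. The claim controls every odd Taylor coefficient of $G$ along $T_\Sigma$. Thus the vectors

$$G(\tau,\Sigma)-G(-\tau,\Sigma),\qquad\tau\in T_\Sigma,$$

span at most $\dim W_m$ dimensions. Let $\Sigma_n\to0$ with $T_{\Sigma_n}\to T$. In model (2.1) the $\gamma_i$ are bounded and continuous, so the vanishing minors pass to the limit pointwise. Hence $\dim T\ge K-r_0$, and the signed measures

$$Q_{g(\tau)}-Q_{g(-\tau)},\qquad\tau\in T,$$

span a finite-dimensional space.

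Finitely many of these differences span that space, and they involve only finitely many laws $Q_a$. By linear independence, only finitely many unequal pairs $(g(\tau),g(-\tau))$ can occur. The continuous function $|g(\tau)-g(-\tau)|$ therefore takes finitely many values on $T$. It vanishes at the origin, so it vanishes identically. Thus $s(0)\ge K-r_0$. ∎

### A.5 Proof of Theorem 4.1

Put $\pi_h(a)=\Pr(a+\epsilon\in I_h)$. A linear combination of the $\pi_h$ is the normal convolution of a step function, and is analytic. If it vanishes on an interval, the step function is zero. Thus the vectors $\pi(a)=(\pi_1(a),\ldots,\pi_H(a))$ span $\mathbf R^H$ as $a$ ranges over any nondegenerate interval.

Given $\tau\ne0$, the values of $g$ on some line parallel to $\tau$ fill such an interval. That line contains $H$ points at which the laws of the slice label are linearly independent. Independence persists under small translations. Part (a) now follows from Corollary 3.1. For $H=3$, the label has no redundant direction and is not essentially binary, so (b) follows from Theorem 3.2.

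For (c), use Corollary 3.1 to fix $\theta_0$ with $r(\theta_0)=K$ for the unsliced response. Half-lines determine signed measures, so the $K$ functions $c\mapsto\partial_k\Pr(y\le c)$ at $\theta_0$ are linearly independent. They are analytic in $c$. Hence

$$\det[\partial_k\Pr(y\le c_h)]_{k,h=1}^K$$

is nonzero at $\theta_0$ for almost every $(c_1,\ldots,c_K)$. For each such choice it is a nonzero analytic function of $\theta$. ∎

### A.6 Proof of Theorem 5.1

The first $K$ eigenvalues of $V$ are those of

$$\Sigma^{1/2}\Big(\sum_hp_h^{-1}\nabla_\mu p_h\nabla_\mu p_h'\Big)\Sigma^{1/2}.$$

They lie in $[0,1]$, so $\lambda_K$ is at least their product. Therefore

$$\lambda_K\ge(\det\Sigma)F_g(\theta),\qquad F_g=\det\sum_h\nabla_\mu p_h\nabla_\mu p_h' .$$

By Theorem 4.1(a), $F_g$ is a nonzero analytic function for every $g\in\mathcal G_L$. The class $\mathcal G_L$ is compact under locally uniform convergence. By dominated convergence, each derivative of $F_g$ is jointly continuous in $(g,\theta)$.

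At any $(g_0,\theta_0)$, some directional derivative of $F_{g_0}$, of some order $k\ge0$, is nonzero. It stays bounded away from zero for $g$ near $g_0$ and $\theta$ in a ball about $\theta_0$. Finitely many such neighborhoods cover $\mathcal G_L\times\Theta_0$.

We use the sublevel estimate that, if $|\phi^{(k)}|\ge c$ on an interval and $k\ge1$, the set where $|\phi|\le t$ has length at most $C_k(t/c)^{1/k}$ (see Carbery, Christ, and Wright 1999). Apply it on parallel chords of each ball and integrate. When $k=0$, the sublevel set is empty for small $t$. This proves (5.1), with $\nu$ the largest order used, or 1 if all orders are zero.

For (5.2), affine equivariance lets us take $\mathbf x\sim N(0,I)$. Let $\Delta$ be the largest of $\|\hat\Sigma_{xx}-I\|$, the errors $|\hat p_h-p_h|$, and the errors

$$\Big|n^{-1}\sum_i\mathbf x_i1\{y_i\in I_h\}-E[\mathbf x1\{y\in I_h\}]\Big| .$$

The normal covariance bound $E\|\hat\Sigma_{xx}-I\|^2\le Cp/n$ for $n>p$ (Vershynin 2018, chap. 4), together with direct variance calculations, gives $E\Delta^2\le Cp/n$.

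The $p_h$ are bounded below on $\mathcal G_L\times\Theta_0$, and $|E(\mathbf x\mid y\in I_h)|\le p_h^{-1/2}$. Hence $\|\hat V-V\|\le C\Delta$ when $\Delta$ is below a fixed constant.

Suppose that $\Delta\le c\lambda_K$, with $c$ small enough. The $K$th eigenvalue of $\hat V$ is then at least $\lambda_K/2$. A unit vector in its leading eigenspace can be written as $\hat V\zeta$ with $|\zeta|\le2/\lambda_K$. Since $V\zeta$ lies in the e.d.r. space, that vector is within $C\Delta/\lambda_K$ of the space. Multiplication by $\hat\Sigma_{xx}^{-1/2}$ moves it by at most $C\Delta$. Thus

$$1-R^2\le C\Delta^2/\lambda_K^2 .$$

When $\Delta>c\lambda_K$, the same inequality holds with a larger constant because $1-R^2\le1$. Taking expectations proves (5.2). ∎
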